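\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}\ }

\begin{document}

\title{Sharp stability of the characterization of the exponential distribution by consecutive maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be a sample of fixed size $n\ge2$ from a non-negative parent $X$, and let $M_j=\max\{X_1,\dots,X_j\}$. We prove that if $X$ has mean one and the Wasserstein distance between $M_{n-1}+X_n/n$ and $M_n$ is $\varepsilon$, then $X$ is within $C_n\varepsilon^{2/(n+1)}$ of the standard exponential law. For parents with median one and mean at most a given $\mu_0>1/\log2$, we obtain such an estimate for every $L^p$ distance between distribution functions; for the Kolmogorov distance the exponent is $1/n$. All the exponents are optimal. The parent need not have a density or be continuous.
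\end{abstract}

\section{Introduction}

Fix $n\ge2$. Let $X_1,\dots,X_n$ be independent copies of a non-negative random variable $X$ with distribution function (cdf) $F$, and put $M_j=\max\{X_1,\dots,X_j\}$. Every exponential parent satisfies
\begin{equation}\label{id}
M_{n-1}+\frac1nX_n\stackrel{d}{=}M_n .
\end{equation}
For parents with an analytic density, the converse was proved by Arnold and Villase\~nor \cite{AV} for $n=2$, by Yanev and Chakraborty \cite{YC13} for $n=3$, and by Chakraborty and Yanev \cite{CY} for every $n$. It was extended to several shifts in \cite{YC16}, to other order statistics by Milo\v sevi\'c and Obradovi\'c \cite{MO}, and recently to further identities by Aleksi\'c et al.\ \cite{ADMO}. All of these results assume analyticity, and \cite{YC16} asks whether that assumption can be weakened.

The proofs in those papers identify the Maclaurin coefficients of the density, so they say nothing when (\ref{id}) holds only approximately. Yet approximate equality is all that the goodness-of-fit tests built on such identities \cite{J,V} can detect. We determine how far from exponential $X$ can be in that case.

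Write $E_\lambda(x)=1-e^{-\lambda x}$ for $x\ge0$, and $E=E_1$. Let $\|\cdot\|_p$ be the norm of $L^p(0,\infty)$, $1\le p\le\infty$, and set
\[
r_F(x)=P(M_n\le x)-P(M_{n-1}+X_n/n\le x),\qquad
\Delta_p(F)=\|r_F\|_p,\qquad d_p(F)=\inf_{\lambda>0}\|F-E_\lambda\|_p .
\]
The case $p=1$ is the Wasserstein distance $W_1$, and $p=\infty$ is the Kolmogorov distance.

\head{Theorem} Let $n\ge2$, and let $X$ be any non-negative random variable.

(i) Equation (\ref{id}) holds if and only if $X$ is exponential or $X=0$ almost surely.

(ii) If $\EE X=1$, then
\[
\|F-E\|_1\le C_n\,\Delta_1(F)^{2/(n+1)},
\]
where $C_n$ depends only on $n$.

(iii) Let $1\le p\le\infty$ and $\mu_0>1/\log2$. If $1$ is a median of $X$ and $\EE X\le\mu_0$, then
\[
d_p(F)\le C\,\Delta_p(F)^{\alpha},\qquad \alpha=\frac{1+1/p}{n+1/p},
\]
where $C$ depends only on $n$, $p$ and $\mu_0$. In particular, $d_\infty(F)\le C\Delta_\infty(F)^{1/n}$.

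(iv) These bounds have the exact order. Consider the class of parents in (ii), with $p=1$, or the class in (iii). There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, the class contains an $F$ with $\Delta_p(F)\le\varepsilon$ and $d_p(F)\ge c\,\varepsilon^{\alpha}$.

\vspace{0.3cm}
Parts (ii)--(iv) are the main result. Part (i), which is needed for them, removes the regularity assumptions from the theorem of \cite{CY}. The number $1/\log2$ is the mean of the exponential law with median one. For $p=\infty$ the bound on the mean cannot simply be dropped. Indeed, $M_n/n\le M_{n-1}+X_n/n\le2M_n$. Hence, if $\log X$ is uniform on $[-T,T]$, then $\Delta_\infty(F)=O(1/T)$, while $d_\infty(F)$ stays away from zero as $T\to\infty$.

Stability estimates for the lack-of-memory property go back to Hoang Huu Nhu \cite{H} and Azlarov \cite{Az}. We know of no earlier estimate for (\ref{id}), even for analytic densities. Our proof borrows three general ideas. The comparison argument in Lemma 2 is in the spirit of the intensively monotone operators of Kakosyan, Klebanov and Melamed \cite{KKM}. Passing from uniqueness to stability by compactness and linearization is familiar from Bianchi and Egnell \cite{BE}. The Mellin transform is used at the origin as in Kondrat'ev's analysis of conical points \cite{Ko}. Because compactness is used, the constants in (ii) and (iii) are not explicit.

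\section{Preliminaries}

All functions of $x$ are taken to vanish for $x<0$. The letters $c$ and $C$ denote positive constants that may change from line to line. For right-continuous $A$ and $B$ of locally bounded variation, put
\[
J(A,B)(x)=\int_{[0,x]}A(n(x-z))\,dB(z)=\int_{[0,nx]}B(x-y/n)\,dA(y).
\]
This is the mass that $dA(y)\,dB(z)$ gives to $\{y/n+z\le x\}$. Let $\cF$ be the set of finite, non-decreasing, right-continuous functions, not necessarily bounded. On $\cF\times\cF$ the bilinear map $J$ preserves pointwise order in each argument. For a cdf we have
\[
r_F=F^n-J(F,F^{n-1}),
\]
and we use this formula to define $r_F$ for all $F\in\cF$. If $F_k\to F$ in $\cF$ at the continuity points of $F$, then $r_{F_k}\to r_F$ outside a countable set. If in addition $\|r_{F_k}\|_p\to0$, then $r_F\equiv0$ by right-continuity.

For real $\lambda$ let $U_\lambda(x)=\int_0^xe^{-\lambda t}\,dt$. Every $U=mU_\lambda$ with $m>0$ satisfies
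\begin{equation}\label{exact}
J(U,U^{n-1})=U^n.
\end{equation}
For $\lambda>0$ this is (\ref{id}) for an exponential parent, and both sides are entire in $\lambda$.

\head{Lemma 1} For each $q\in(0,1)$ there is $\eta=\eta(n,q)\in(0,1/4]$ with the following property. Let $U=mU_\lambda$, $m>0$, $\delta>0$ and $|\lambda|\delta\le1$. If $F\in\cF$ satisfies $F\le qU$ on $[\eta\delta,\delta)$ and $F\le U$ on $[\delta,\infty)$, then $J(F,F^{n-1})<U^n$ on $[\delta,\infty)$.

\head{Proof.} Let $V(x)=qU(\max\{x,\eta\delta\})$ on $[0,\delta/2)$ and $V=U$ elsewhere. Then $V\in\cF$ and $F\le V$, so it suffices to treat $V$. The functions $A=V-U$ and $B=V^{n-1}-U^{n-1}$ vanish on $[\delta/2,\infty)$. For $x\ge\delta$ this gives $J(A,B)(x)=0$, and therefore
\[
J(V,V^{n-1})(x)-U^n(x)=\frac1n\int_0^{\delta/2}A(y)(U^{n-1})'(x-y/n)\,dy+n\int_0^{\delta/2}B(y)U'(n(x-y))\,dy .
\]
On $[\delta/2,\infty)$ we have $|U''/U'|\le1/\delta$ and $0<U'/U\le3/\delta$. Hence the positive weights multiplying $A$ and $B$ vary over $0\le y\le\delta/2$ by a factor bounded in terms of $n$ alone. Also $my/e\le U(y)\le emy$ on $[0,\delta]$. Both $A$ and $B$ are negative on $[\eta\delta,\delta/2)$, and their positive and negative parts satisfy
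\[
\int A^+\le\frac{C\eta^2}{1-q}\int A^-,\qquad \int B^+\le\frac{C\eta^n}{1-q}\int B^-,
\]
with $C=C(n)$. For small $\eta$ both weighted integrals are negative. $\Box$

\vspace{0.3cm}
The next lemma covers unbounded solutions too, because they arise when a cdf is magnified near the origin.

\head{Lemma 2} Let $F\in\cF$, $r_F\equiv0$, and $F(x)=O(x)$ as $x\to\infty$. Then either $F$ is constant on $[0,\infty)$, or $F=aU_\lambda$ with $a>0$ and $\lambda\ge0$.

\head{Proof.} We may assume $L:=F(\infty)\in(0,\infty]$. Put $a=\liminf_{x\downarrow0}F(x)/x\in[0,\infty]$.

(a) We claim that $F\ge a'U_\lambda$ whenever $0<a'<a$, $\lambda>0$ and $a'/\lambda\le L$. The lower semicontinuous function $F(x-)/(a'U_\lambda(x))$ has lower limit greater than $1$ at zero and limit at least $1$ at infinity. If the claim fails, it attains a minimum $m\in(0,1)$ at some $x^*>0$. Then $U=ma'U_\lambda$ satisfies $U\le F$, strictly for small $x>0$. We have $F^n\ge J(F,U^{n-1})$, and the right side is continuous. This gives the contradiction
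\[
U^n(x^*)=F^n(x^*-)\ge J(F,U^{n-1})(x^*)>J(U,U^{n-1})(x^*)=U^n(x^*).
\]

If $a=\infty$, take $a'=\lambda L'$ with any finite $L'\in(0,L]$ and let $\lambda\to\infty$. We get $F\ge L'$ on $(0,\infty)$, so $F$ is constant. From now on let $a<\infty$ and $\lambda_0=a/L$, with $\lambda_0=0$ if $L=\infty$. The claim gives $F\ge aU_{\lambda_0}$.

(b) Choose $x_k\downarrow0$ with $F(x_k)/x_k\to a$. Then
\begin{equation}\label{blow}
F(x_ks)/x_k\to as\quad\mbox{uniformly for }0\le s\le1 .
\end{equation}
For $a=0$ this follows from monotonicity. For $a>0$ put $U=aU_{\lambda_0}\le F$ and note that
\[
o(x_k^n)=F^n(x_k)-U^n(x_k)\ge J(F-U,U^{n-1})(x_k)\ge cx_k^{n-2}\int_0^{x_k}(F-U).
\]
So the convergence in (\ref{blow}) holds in $L^1(0,1)$ and at $s=1$. By monotonicity it is uniform.

(c) Let $a'>a$ and $\lambda<\lambda_0$, where $\lambda$ may be negative. The function $F/(a'U_\lambda)$ is upper semicontinuous on $(0,\infty)$, and its upper limit at infinity is less than $1$. Suppose that it exceeds $1$ somewhere. For large $k$ it then attains a maximum $m>1$ over $[x_k,\infty)$, at a point $x^*$. Fix $q\in(a/a',1)$ and put $U=ma'U_\lambda$. By (\ref{blow}), for large $k$ we have $F\le qa'U_\lambda\le qU$ on $[\eta x_k,x_k)$. Lemma 1 with $\delta=x_k$ gives $F^n(x^*)<U^n(x^*)$, which is false. Thus $F\le a'U_\lambda$. Letting $a'\downarrow a$ and $\lambda\uparrow\lambda_0$, we obtain $F=aU_{\lambda_0}$. Finally $a>0$, because $L>0$. $\Box$

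\head{Lemma 3} Let $F_k$ be cdfs on $[0,\infty)$ with bounded means and $\Delta_p(F_k)\to0$. Then a subsequence converges weakly to an exponential law or to the unit mass at zero. If $p=1$, the means along this subsequence converge to the mean of the limit.

\head{Proof.} The first assertion follows from tightness and Lemma 2. For any cdf $F$ on $[0,\infty)$ with finite mean $\mu$ we have $\int r_F=\mu/n-\int F^{n-1}(1-F)$, that is,
\[
\Big(1-\frac1n\Big)\mu=\int_0^\infty(1-F^{n-1})(1-F)-\int_0^\infty r_F .
\]
Apply this to $F_k$ and to the limit. By Markov's inequality the first integrand is at most $\min\{1,Cx^{-2}\}$, so dominated convergence gives the second assertion. $\Box$

\vspace{0.3cm}
We turn to the linearization of (\ref{exact}) at $E$. It is the equation $u=Ku$, where
\begin{align}
Ku(x)&=\frac{(n-1)J(E,E^{n-2}u)(x)+J(u,E^{n-1})(x)}{nE^{n-1}(x)}\nonumber\\
&=\frac{n-1}{E^{n-1}(x)}\int_0^xE^{n-2}(z)\Big[e^{-n(x-z)}u(z)+\frac1ne^{-z}u(n(x-z))\Big]dz .\label{K}
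\end{align}
Formula (\ref{K}) defines a positive operator on all bounded measurable $u$. Differentiating (\ref{exact}) in $m$ and $\lambda$ shows that $K$ fixes $E$ and $xe^{-x}$. Near zero, $K$ is approximated by
\[
K_0u(x)=\frac{n-1}{x^{n-1}}\int_0^xz^{n-2}\Big[u(z)+\frac1nu(n(x-z))\Big]dz .
\]
With $K_1=K-K_0$, the formulas give
\begin{equation}\label{Kb}
|K_1u(x)|\le C\int_0^{nx}|u|\quad(x\le1),\qquad
|Ku(x)|\le C\int_0^xe^{y-x}\big(|u(y)|+|u(ny)|\big)dy\quad(x\ge1).
\end{equation}
Since also $|K_0u(x)|\le Cx^{-1}\int_0^{nx}|u|$, H\"older's inequality yields
\begin{equation}\label{K1}
|K_1u(x)|\le C\|u\|_p\min\{1,x\}^{1-1/p}\qquad(x>0).
\end{equation}
Write $\kappa\star u(x)=\int_0^\infty\kappa(t)u(xt)\,dt$ and $\hat\kappa(z)=\int_0^\infty\kappa(t)t^z\,dt$. By Minkowski's inequality,
\begin{equation}\label{mink}
\|\kappa\star u\|_p\le\|u\|_p\int_0^\infty|\kappa(t)|t^{-1/p}\,dt .
\end{equation}

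\head{Lemma 4} There are a constant $c_0$ and a function $\nu(t)=c_0t^{-2}\one_{\{t>1\}}+\nu_1(t)$, with $\int_0^\infty|\nu_1(t)|t^\gamma dt<\infty$ for $-1\le\gamma<2$, such that the operator $Ru=\nu\star u$ satisfies
\begin{equation}\label{res}
Ku=R(u-Ku)+(I+R)K_1u
\end{equation}
for every bounded measurable $u$.

\head{Proof.} We have $K_0u=\kappa_0\star u$ with an integrable $\kappa_0\ge0$. Put $\psi(s)=n^s\prod_{j=1}^{n-1}(1+s/j)^{-1}$. A beta integral gives, for ${\rm Re}\,z>-1$,
\[
\hat\kappa_0(z)=\frac{n-1}{n-1+z}+\frac{\psi(z)}n,\qquad
1-\hat\kappa_0(z)=\frac{z}{n-1+z}\big(1-\psi(z-1)\big).
\]
These formulas continue $\hat\kappa_0$ meromorphically. We show that the only zero of $1-\hat\kappa_0$ in $-1\le{\rm Re}\,z<2$ is a simple zero at $z=1$.

On $[1,2]$ the function $\hat\kappa_0$ is strictly convex, and it equals $1$ at both ends. Moreover $|\hat\kappa_0(z)|<\hat\kappa_0({\rm Re}\,z)$ for non-real $z$ with ${\rm Re}\,z>-1$. This settles $1\le{\rm Re}\,z<2$. Since $\hat\kappa_0(0)=1+1/n$, it remains to prove that $\psi(s)\ne1$ for $s=-a+i\tau$ with $0<a\le2$ and $\tau\ge0$. Write
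\[
\frac1{\psi(s)}=\prod_{j=1}^{n-1}\omega(1/j),\qquad\omega(h)=(1+sh)(1+h)^{-s}.
\]

(a) Let $\tau=0$. If $a\le1$, all factors lie in $[0,1)$. If $a>1$, the first is negative and the others are non-negative. In both cases the product is not $1$.

(b) Let $\tau^2\ge a^2+a$. For $h>0$, Taylor's formula gives $(1+h)^{-2a}<1-2ah+(2a^2+a)h^2\le|1+sh|^2$. So every factor has modulus greater than $1$.

(c) Let $0<\tau^2<a^2+a$; in particular $\tau<5/2$. An argument of $\omega(h)$ is $\vartheta(h)=\arg(1+sh)-\tau\log(1+h)$, where $\arg(1+sh)\in(0,\pi)$. For $0<h\le1/a$ we have $|1+sh|^2<1-2ah+(2a^2+a)h^2\le1+h$, so
\[
\vartheta'(h)=\frac{\tau}{|1+sh|^2}-\frac\tau{1+h}>0 .
\]
As $\vartheta(0+)=0$, we get $\vartheta(1/j)>0$, except possibly when $j=1$ and $a>1$. In that case
\[
\vartheta(1)=\frac\pi2+\arctan\frac{a-1}\tau-\tau\log2 .
\]
This is positive if $\tau\le2$. If $\tau>2$, then $a>3/2$ and $\vartheta(1)>\pi/2+\arctan(1/5)-(5/2)\log2>0$. Bounding $\arg(j+s)$ by $\pi$ for $j=1$, by $\pi/2$ for $j=2,3$, and by $\tau/(j-2)$ for $j\ge4$, we find
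\[
0<\sum_{j=1}^{n-1}\vartheta(1/j)\le2\pi+\tau\sum_{4\le j\le n-1}\frac1{j-2}-\tau\log n<2\pi .
\]
Again the product is not $1$.

In vertical strips $\hat\kappa_0(z)=O(1/|z|)$ as $|{\rm Im}\,z|\to\infty$, so each strip contains finitely many zeros of $1-\hat\kappa_0$. Hence, for suitable $c_0$ and $\beta>1$, the function
\[
\frac{\hat\kappa_0(z)}{1-\hat\kappa_0(z)}-\frac{c_0}{1-z}
\]
is holomorphic in $-\beta<{\rm Re}\,z<2$ and is $O(1/|z|)$ as $|{\rm Im}\,z|\to\infty$. By the theorems of Plancherel and Cauchy, it is the transform of a function $\nu_1$ with $\int|\nu_1|^2t^{2\gamma+1}dt<\infty$ for all $\gamma\in(-\beta,2)$. The Cauchy--Schwarz inequality gives $\int|\nu_1|t^\gamma dt<\infty$ in the same open range.

Now $\nu$ is integrable and $\hat\kappa_0=\hat\nu(1-\hat\kappa_0)$ on the imaginary axis. Therefore $K_0u=R(u-K_0u)$ for bounded $u$. Substituting $K_0=K-K_1$ gives (\ref{res}). $\Box$

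\head{Lemma 5} If $v$ is bounded, $v=Kv$, and $v(x)\to0$ as $x\to\infty$, then $v$ is a multiple of $xe^{-x}$.

\head{Proof.} By (\ref{res}), $v=g+Rg$ with $g=K_1v$. From (\ref{K1}) we get $|g|\le Cx^{1/2}$, and hence $|v|\le Cx^{1/2}$. Then (\ref{Kb}) improves the bound to $|g|\le C\min\{1,x^{3/2}\}$. It follows that
\[
v(x)=c_0x\int_x^\infty g(y)y^{-2}\,dy+O(x^{3/2}),
\]
so $v(x)/x$ has a finite limit $\ell$ at zero. Put $u=v-\ell xe^{-x}$. Then $u=Ku$, and $u/E$ is continuous on $(0,\infty)$ and tends to zero at both ends. Suppose that $u/E$ has a positive maximum $m$, attained at $x^*$. The function $mE-u$ is non-negative, and positive for small $x>0$. Hence $0=(mE-u)(x^*)=K(mE-u)(x^*)>0$, which is absurd. The same applies to $-u$, so $u=0$. $\Box$

\vspace{0.3cm}
Fix $p$. Call a sequence $(u_k)$ {\it tight} if $\lim_{T\to\infty}\limsup_k\|u_k\one_{[T,\infty)}\|_p=0$. Call $(f_k)$ {\it oscillating} if it is bounded in $L^p$ and
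\[
f_k(x)=xh_k'(x)+g_k(x),\qquad\|h_k\|_p+\|g_k\|_p\to0,
\]
where each $h_k$ is locally absolutely continuous and vanishes near zero.

\head{Lemma 6} Let $(u_k)$ be a tight sequence of bounded functions with $\|u_k\|_p=1$ and $\int_0^\infty e^{-x}u_k\,dx=0$. If $f_k=u_k-Ku_k$ is oscillating, then $\|Ku_k\|_p\to0$.

\head{Proof.} For $\kappa\in C_c^1(0,\infty)$, integration by parts gives $\kappa\star(xh_k')=-(t\kappa)'\star h_k$. Thus $\|\kappa\star f_k\|_p\to0$. Approximating $\nu$ in $L^1(t^{-1/p}dt)$ and using (\ref{mink}), we get $\|Rf_k\|_p\to0$. Similarly,
\begin{equation}\label{weak}
\int_0^\infty\varphi f_k\to0\quad\mbox{for every $\varphi\in C[0,\infty)$ with $\varphi(x)=O(e^{-x})$.}
\end{equation}
To see this, integrate by parts when $\varphi\in C^1_c[0,\infty)$, and then approximate in the norm conjugate to $\|\cdot\|_p$.

By (\ref{res}), $Ku_k=Rf_k+v_k$ with $v_k=(I+R)K_1u_k$. Lemma 4 and (\ref{K1}) give $|v_k(x)|\le C\min\{1,x^\gamma\}$, where $\gamma=(1-1/p)/2$. We can now control $Ku_k$ on three ranges. Let $0<\epsilon<1<T$.
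\begin{itemize}
\item We have $\limsup_k\|\one_{(0,\epsilon)}Ku_k\|_p\le C\epsilon^{1/2}$.
\item By (\ref{K}), $E^{n-1}Ku_k$ is a sum of convolutions over $[0,x]$ of $E^{n-2}u_k$ and $u_k(n\,\cdot)$ with smooth functions. So $(Ku_k)$ is bounded in $W^{1,p}(\epsilon,2T)$, and hence relatively compact in $L^p(\epsilon,2T)$.
\item By (\ref{Kb}), both the $L^p$ norm and the supremum of $|Ku_k|$ on $[2T,\infty)$ are at most $C\|u_k\one_{[T,\infty)}\|_p+Ce^{-T}$.
\end{itemize}
Consequently every subsequence has a further subsequence along which $Ku_k\to v$ in $L^p(0,\infty)$. Here $v$ is bounded, being also the limit of $v_k$, and has a version that tends to zero at infinity.

For $\varphi\in C_c(0,\infty)$, Fubini's theorem gives $\int\varphi Ku=\int(K^*\varphi)u$ with $K^*\varphi\in C_c[0,\infty)$. By (\ref{weak}),
\[
\int\varphi v=\lim\int(K^*\varphi)(f_k+Ku_k)=\int(K^*\varphi)v,\qquad
\int e^{-x}v=\lim\int e^{-x}(u_k-f_k)=0 .
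\]
So $v=Kv$ after a change on a null set, and Lemma 5 forces $v=0$. $\Box$

\section{Proof of the theorem}

Part (i) follows from (\ref{exact}) and Lemma 2. We prove (ii) and (iii) together by contradiction, taking $p=1$ in case (ii). Part (iv) is proved last.

\head{Step 1. Reduction.} If $F$ has mean one, then $\|E_\lambda-E\|_1=|1/\lambda-1|\le\|F-E_\lambda\|_1$, so $\|F-E\|_1\le2d_1(F)$. Thus, if (ii) or (iii) fails, the corresponding class contains cdfs $F_k$ with $d_p(F_k)>k\Delta_p(F_k)^\alpha$. The numbers $d_p(F_k)$ are bounded, so $\Delta_p(F_k)\to0$.

Pass to the subsequence given by Lemma 3. The condition on the mean or on the median excludes the unit mass at zero, so the limit is some $E_\lambda$. For large $k$, multiply the $k$th random variable by the constant $c_k$ that makes its Laplace transform at $1$ equal to $1/2$. Since $c_k\to\lambda$, this changes $d_p$ and $\Delta_p$ by factors bounded above and below, and the means stay bounded.

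Keep the name $F_k$ for the new cdfs. Then $\|F_k-E\|_p\to0$. For $p=1$ this follows from convergence of the means and Scheff\'e's lemma. For $p>1$ it follows from uniform convergence and boundedness in $L^1$.

We now drop the index $k$. All limits refer to $k\to\infty$, and constants do not depend on $k$. Put
\[
w=F-E,\qquad G=F^{n-1}-E^{n-1},\qquad r=r_F,\qquad\sigma=\|w\|_p,
\]
and define $\rho>0$ by $\sigma=\rho^{1+1/p}$. We have arranged that
\begin{equation}\label{hyp}
\rho\to0,\qquad\int_0^\infty e^{-x}w\,dx=0,\qquad\|r\|_p=o(\rho^{n+1/p})=o(\rho^{n-1}\sigma).
\end{equation}
Subtracting (\ref{exact}) from the definition of $r$ gives
\begin{equation}\label{diff}
F^n-E^n=J(E,G)+J(w,F^{n-1})+r=J(E,G)+J(w,E^{n-1})+J(w,G)+r .
\end{equation}
A function will be called {\it negligible} if its $L^p$ norm is $o(\sigma)$.

\head{Step 2. Behavior near zero.} First, $\|w\|_\infty\le2\rho$. This is trivial for $p=\infty$. For $p<\infty$, suppose that $|w(x_0)|=a$. Since $F$ is monotone and $E$ is $1$-Lipschitz, $|w(x)|\ge a-|x-x_0|$ on an interval of length $a$ on one side of $x_0$. Hence $a^{p+1}/(p+1)\le\rho^{p+1}$, and $a\le2\rho$.

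The function $\tilde F(x)=F(\rho x)/\rho$ belongs to $\cF$, and $\|r_{\tilde F}\|_p=\rho^{-n-1/p}\|r\|_p\to0$. By Helly's theorem, every subsequence has a further subsequence with a limit $F_*\in\cF$. This limit satisfies $r_{F_*}\equiv0$ and $|F_*(x)-x|\le2$ for $x\ge0$. Lemma 2 gives $F_*(x)=x$. So $\tilde F(x)\to x$ locally uniformly on $[0,\infty)$, that is, $\sup_{[0,L\rho]}|w|=o(\rho)$ for every fixed $L$. Together with $\|w\|_\infty\le2\rho$, this yields
\begin{equation}\label{flat}
|w|\le o(1)(E+\rho),\qquad|G|\le o(1)(E+\rho)^{n-1},
\end{equation}
uniformly on $[0,\infty)$. In particular, for each fixed $c>0$,
\begin{equation}\label{rel}
F=(1+o(1))E,\qquad G=(n-1+o(1))E^{n-2}w\qquad\mbox{uniformly on }[c\rho,\infty).
\end{equation}

\head{Step 3. The sequence $w/\sigma$ is tight.} Let $u=|w|/\sigma$, and let $\xi$ have cdf $E$. We have $|G|\le(n-1)|w|$, and Markov's inequality gives $|F^n-E^n|\ge(n-C/x)|w|$. So (\ref{diff}) implies
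\begin{equation}\label{tail}
nu(x)\le(n-1)\,\EE u(x-\xi/n)+\EE u(n(x-M_{n-1}))+\frac{|r(x)|}\sigma+\frac{Cu(x)}x .
\end{equation}
Each of $\xi/n$ and $M_{n-1}$ exceeds $T$ with probability at most $C/T$.

For $p<\infty$, put $N(T)=\limsup\|u\one_{[T,\infty)}\|_p$. Taking norms over $[2T,\infty)$ in (\ref{tail}) gives
\[
nN(2T)\le(n-1+n^{-1/p})N(T)+C/T .
\]
Since $N$ is non-increasing and $n^{-1/p}<1$, we get $N(T)\to0$.

For $p=\infty$ we have $\sigma=\rho$, $u\le1$ and $|r(x)|\le\min\{\rho^2,C/x\}\le C\rho x^{-1/2}$. The number $\Lambda=\sup_xx^{1/2}u(x)$ is finite, because $|w(x)|\le C/x$. For fixed $\tau\in(0,1)$ and $x\ge1$, splitting the expectations in (\ref{tail}) at $\tau x$ gives
\[
nx^{1/2}u(x)\le(n-1+n^{-1/2})(1-\tau)^{-1/2}\Lambda+C_\tau .
\]
For small $\tau$ the coefficient of $\Lambda$ is less than $n$. Hence $\Lambda\le C$, which proves tightness.

\head{Step 4. Linearization.} Let $\chi$ equal $0$ on $[0,\rho]$, equal $1$ on $[2\rho,\infty)$, and be linear in between. By (\ref{K}) and (\ref{diff}),
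\begin{equation}\label{lin}
w-Kw=b+g,\qquad b=\frac{\chi\,J(w,G)}{nE^{n-1}},
\end{equation}
where
\[
g=(1-\chi)(w-Kw)+\frac{\chi}{nE^{n-1}}\Big[r-(F^n-E^n-nE^{n-1}w)+J\big(E,G-(n-1)E^{n-2}w\big)\Big].
\]
We check that all four terms of $g$ are negligible. The first is supported in $[0,2\rho]$, where it is $o(\rho)$ by (\ref{flat}). The second is negligible by (\ref{hyp}). The third is $o(1)|w|$ by (\ref{rel}).

The fourth vanishes if $n=2$. For $n\ge3$, (\ref{flat}) gives $|G-(n-1)E^{n-2}w|\le o(1)(E+\rho)^{n-2}|w|$. So the fourth term is bounded by
\[
o(1)\,\one_{\{x\ge\rho\}}\int_0^x\frac{E(z)+\rho}{E^2(x)}\,e^{z-x}\,|w(z)|\,dz .
\]
The integral of this kernel in $z$ is bounded, since $\int_0^xe^{z-x}dz=E(x)$. Its integral in $x$ is bounded as well, since $\int_{z_0}^\infty e^{z-x}E^{-2}(x)\,dx\le1/E(z_0)$ for $z_0=\max\{z,\rho\}$. By Schur's test the kernel acts boundedly on $L^p$, uniformly in $\rho$. Thus $g$ is negligible.

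\head{Step 5. A bound for $b$.} Although $b$ is formally quadratic in $w$, it is not obviously negligible, because $dF$ may be singular. Put
\[
\theta=\frac1{5n-4},\qquad t=t(x)=\theta E(x).
\]
Cutting the triangle $\{y/n+z\le x\}$ along $y=nt$ gives
\begin{equation}\label{cut}
J(w,G)(x)=\int_{[0,nt]}G(x-y/n)\,dw(y)+\int_{[0,x-t]}w(n(x-z))\,dG(z)-w(nt)G(x-t).
\end{equation}
For $V=F$ and $V=E$, define the positive operator $P_V=P_V^{(1)}+P_V^{(2)}$ by
\begin{align*}
P^{(1)}_Vu(x)&=\frac{(n-1)\chi(x)}{nE^{n-1}(x)}\int_{[0,nt]}(E^{n-2}u)(x-y/n)\,dV(y),\\
P^{(2)}_Vu(x)&=\frac{\chi(x)}{nE^{n-1}(x)}\int_{[0,x-t]}u(n(x-z))\,dV^{n-1}(z).
\end{align*}
We claim that
\begin{equation}\label{contr}
\|P_V\|_{L^p\to L^p}\le\frac15+\frac34+o(1)=\frac{19}{20}+o(1).
\end{equation}
By interpolation, it is enough to bound each of the two operators on $L^\infty$ and on $L^1$. By (\ref{rel}) and $E(y)\le y$, their norms on $L^\infty$ are at most $(n-1)\theta+o(1)\le1/5+o(1)$ and $1/n+o(1)\le3/4+o(1)$, respectively.

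(a) For $P_V^{(1)}$ on $L^1$, substitute $z=x-y/n$. The conditions $x\ge\rho$ and $y\le nt(x)$ imply $z\ge(1-\theta)\rho$ and $y/n\le\theta(E(z)+y/n)$. So the norm is at most
\[
\sup_{z\ge(1-\theta)\rho}\frac{n-1}{nE(z)}\,V\Big(\frac{n\theta E(z)}{1-\theta}\Big)\le\frac{(n-1)\theta}{1-\theta}+o(1)=\frac15+o(1).
\]

(b) For $P_V^{(2)}$ on $L^1$, substitute $s=x-z$. The norm is at most
\[
\frac1{n^2}\sup_{s>0}\int_{Z_s}\frac{dV^{n-1}(z)}{E^{n-1}(z+s)},\qquad Z_s=\{z\ge0:\ z+s\ge\rho,\ \theta E(z+s)\le s\}.
\]
On $Z_s$, (\ref{rel}) and $E(s)\ge s/(1+s)$ give
\[
(1-o(1))\max\{V(z),E(s)\}\le E(z+s)\le\min\{1,s/\theta\}\le(1+1/\theta)E(s).
\]
For any cdf $B$ and any non-increasing $\varphi\ge0$ we have $\int\varphi(B)\,dB\le\int_0^1\varphi(a)\,da$. Apply this with
\[
B=V^{n-1},\qquad\varphi(a)=\frac{\one_{\{a\le a_1\}}}{\max\{a,a_0\}},\qquad a_0=E^{n-1}(s),\qquad a_1=(1+o(1))(1+1/\theta)^{n-1}a_0 .
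\]
It shows that the norm is at most $n^{-2}[1+(n-1)\log(5n-3)]+o(1)$. Since $\log(5n-3)\le(3n+2)/4$ for $n\ge2$, this is at most $3/4+o(1)$. The claim (\ref{contr}) follows.

Return to (\ref{cut}). By (\ref{rel}), replacing $G$ with $(n-1)E^{n-2}w$ in the first integral changes $b$ by at most $o(1)(P_F+P_E)|w|$. By (\ref{flat}) and (\ref{rel}), the last term contributes at most $o(1)|w(x-t(x))|$ to $b$, and the map $x\mapsto x-t(x)$ has derivative in $[1-\theta,1]$. Therefore
\begin{equation}\label{b}
\|b-P_Fw+P_Ew\|_p=o(\sigma).
\end{equation}
In particular, $\|b\|_p=O(\sigma)$.

\head{Step 6. The function $Kw$ is negligible.} By Fubini's theorem,
\[
D(x):=\int_0^xJ(w,G)(y)\,dy=\int_0^xw(n(x-z))G(z)\,dz .
\]
Let $x\ge\rho$. For $z\le x/2$, (\ref{flat}) gives $|G(z)|\le o(1)E^{n-1}(x)$. For $x/2<z\le x$ we have $|w(n(x-z))|\le o(1)E(x)$ and $|G(z)|\le CE^{n-2}(x)|w(z)|$. Hence
\[
\one_{\{x\ge\rho\}}\frac{|D(x)|}{xE^{n-1}(x)}\le\frac{o(1)}x\int_{x/2}^{nx}|w|,
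\]
which is negligible by (\ref{mink}). Put $m=\chi/(nxE^{n-1})$ and $h=mD$. Then
\[
xh'=b+xm'D,\qquad|m|+|xm'|\le\frac{C\,\one_{\{x\ge\rho\}}}{xE^{n-1}} .
\]
So $h$ and $b-xh'$ are negligible. By (\ref{lin}) and (\ref{b}), the sequence $(w-Kw)/\sigma$ is oscillating. In view of (\ref{hyp}) and Step 3, Lemma 6 applies to $w/\sigma$ and shows that $Kw$ is negligible. Thus
\begin{equation}\label{w}
\|w-b\|_p+\|w-xh'\|_p+\|h\|_p=o(\sigma).
\end{equation}

\head{Step 7. The contradiction.} Fix $T>1$. Explicitly,
\[
P_Eu(x)=\frac{(n-1)\chi(x)}{E^{n-1}(x)}\left[\int_{x-t}^xE^{n-2}(y)e^{-n(x-y)}u(y)\,dy+\frac1{n^2}\int_{nt}^{nx}E^{n-2}(x-y/n)e^{y/n-x}u(y)\,dy\right].
\]
For $0<x\le T$, each of the two terms has the form $\int_{a_1(x)}^{a_2(x)}\kappa(x,y)u(y)\,dy$, where
\[
a_i(0)=0,\qquad0<c_T\le a_i'\le n,\qquad|\kappa|\le C_T/x,\qquad|\partial_y\kappa|\le C_T/x^2 .
\]
For $u(y)=yh'(y)$, integration by parts bounds such a term by
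\[
C_T\Big(|h(a_1(x))|+|h(a_2(x))|+\frac1x\int_{c_Tx}^{nx}|h|\Big).
\]
Its norm in $L^p(0,T)$ is therefore at most $C_T\|h\|_p$. By (\ref{w}) and (\ref{contr}), $\one_{(0,T)}P_Ew$ is negligible. Now (\ref{w}), (\ref{b}) and (\ref{contr}) give
\[
\|w\one_{(0,T)}\|_p\le\|P_Fw\|_p+o(\sigma)\le\Big(\frac{19}{20}+o(1)\Big)\sigma .
\]
Since $\|w\|_p=\sigma$, we get $\liminf\|w\one_{[T,\infty)}\|_p/\sigma\ge1/20$ for every $T$. This contradicts Step 3 and proves (ii) and (iii).

\head{Step 8. Proof of (iv).} We construct a parent for which the two cdfs in (\ref{id}) agree outside a short interval $[0,\delta)$. Take $\eta$ from Lemma 1 with $q=1/2$, and put $\lambda=4/\eta$. For small $\delta>0$ we have $\lambda\delta\le1$ and $\delta\le\frac12E_\lambda(\eta\delta)$. Let every $F_j$, $j\ge0$, equal $\delta$ on $[0,\delta)$, and on $[\delta,\infty)$ put
\[
F_0=E_\lambda,\qquad F_{j+1}=J(F_j,F_j^{n-1})^{1/n}.
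\]
Each $F_j$ is a cdf, because $J(F_j,F_j^{n-1})\ge\delta^n$ on $[0,\infty)$. Lemma 1 gives $F_1\le F_0$. By the monotonicity of $J$ and (\ref{exact}), induction gives $E\le F_{j+1}\le F_j$ for all $j$.

The decreasing limit $F$ is a cdf with $E\le F\le F_0$, and $r_F=0$ on $[\delta,\infty)$. On $[0,\delta)$ we have $|r_F|\le F^n(n\delta)\le(n\lambda\delta)^n$. Hence, for every $p$,
\begin{equation}\label{up}
\Delta_p(F)\le C\delta^{n+1/p}.
\end{equation}

Let $\beta>0$. If $E_\beta(\delta/10)\le\delta/2$, then $F-E_\beta\ge\delta/2$ on $[0,\delta/10]$. Otherwise $E_\beta(\delta/2)>1-(1-\delta/2)^5\ge2\delta$ for small $\delta$, so $E_\beta-F\ge\delta$ on $[\delta/2,\delta)$. Thus
\begin{equation}\label{low}
d_p(F)\ge c\,\delta^{1+1/p}.
\end{equation}

Since $E\le F\le F_0$, the mean and the medians of $F$ lie between two positive constants. Rescaling $F$ to have mean one, or median one, therefore preserves (\ref{up}) and (\ref{low}). In the second case, Lemma 3 with $p=1$ shows that the mean tends to $1/\log2$ as $\delta\to0$, so it is eventually below $\mu_0$. Choosing $\delta$ so that the right side of (\ref{up}) equals $\varepsilon$ proves (iv). $\Box$

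\end{document}
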